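# Is Gradient Sampling Faster Than Uniform Sampling? A Quadratic Barrier for Blind Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient sampling configures an intelligent reflecting surface from signal-to-noise ratio (SNR) readings alone, by running a softmax gradient bandit on each of its $N$ elements. It was proposed as a more efficient alternative to uniform sampling. We ask whether this advantage survives as the surface grows, and show that with a strong direct path it reverses. Under the usual learning-rate schedules, however they are tuned, the average SNR of gradient sampling stays a constant fraction below the optimum for $N^{2-\lambda}$ samples, for every $\lambda>0$. Uniform sampling reaches any fixed accuracy with $O(N)$ samples. The exponent 2 is exact. Moreover, a normalized learning rate that is polynomially larger than $1/N$ prevents convergence on every polynomial horizon. The cause is the running-average baseline, whose lag locks a constant fraction of the elements onto wrong phases. Using the previous reading as the baseline reduces the cost to $O(N)$. The lower bound holds for a general class of rewards, including linear ones.**

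## I. Introduction

An intelligent reflecting surface (IRS) steers radio waves by assigning one of $K$ phase shifts to each of its $N$ reflective elements (REs). In *blind beamforming*, the phases are chosen from SNR readings, with no channel estimate. The conditional sample mean (CSM) method [2], [3] tries uniformly random configurations and then gives each RE the phase with the best empirical mean. Lai, Li, and Shen [1] recently proposed *gradient sampling*, in which every RE runs the gradient bandit of [4] on the common reward. It clearly outperformed CSM in their field tests with up to 400 REs. We ask whether it is also the faster method on a large surface, and obtain two results.

- We prove that gradient sampling needs $N^{2-o(1)}$ blocks for its average SNR to approach the optimum. This holds for all constant and power-law Robbins–Monro learning rates, even if they are tuned with knowledge of the channel. Above the critical rate, no polynomial number of blocks suffices.
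- With a strong direct path, we show that $O(N^2)$ blocks suffice for any fixed accuracy, so the exponent is exact. On the same channels CSM needs only $O(N)$ blocks, and so does gradient sampling after a one-line change of its baseline.

The guarantees in [1] concern first-order stationarity and give no lower bound. For CSM, [3] shows that order $N^2(\log N)^3$ samples recover the closest point projection exactly, while [2] mentions a linear measurement cost. Linear convergence times are also known for distributed beamforming with one-bit feedback [5], [6]. Our linear bound for CSM is elementary and is included for comparison.

The softmax gradient bandit with a single preference vector is better understood. It converges at rate $O(1/t)$ with exact gradients [7], and almost surely with sampled gradients at any constant learning rate [8]. A learning rate that is too large for the reward gaps can nevertheless cause large regret [9], [10], and a baseline can change the dynamics qualitatively [11].

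Our work is closest to the lower bounds in [9], [10] and to the theory of *genetic drift* [12], [13], in which sampling noise pushes the marginals of a product distribution to wrong extremes. The present setting differs in two ways. The rewards are deterministic, and the size of the noise is set by the algorithm's own progress through the baseline. Also, softmax preferences are unbounded and never absorbed, so we must prove that a wrong commitment lasts. We treat the discrete-time algorithm directly, without a diffusion approximation.

*Notation:* We write $\langle x_n\rangle=\frac1N\sum_{n=1}^N x_n$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean, and $e_\varphi$ is the unit vector indexed by $\varphi$. The number $K\ge2$ is fixed and $N\to\infty$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a quantity of the form $C(\log N)^C$; all three may change from line to line. "Whp" means with probability $1-o(1)$, uniformly over the learning rates and horizons considered.

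## II. System Model

Let $\Phi_K=\{0,2\pi/K,\ldots,2\pi(K-1)/K\}$. The SNR of a configuration $\theta\in\Phi_K^N$ is proportional to $|S(\theta)|^2$, where
$$S(\theta)=h_0+\sum_{n=1}^N h_ne^{j\theta_n}.$$
We use the normalized reward $r(\theta)=|S(\theta)|^2/S_{\max}^2$, where $S_{\max}=\max_\theta|S(\theta)|$. Block $t$ yields the reward $r_t=r(\theta^t)$. As in [1], performance is measured by the average $\bar r_t=\frac1t\sum_{i\le t}r_i$.

**Assumption 1.** The reflected channels satisfy $|h_n|\le1$, and their empirical distribution converges weakly to a rotation-invariant law $\nu$ with $\nu(\{0\})=0$. The direct channel satisfies $h_0\ge0$ and $h_0/N\to a\in[0,\infty)$.

For example, unit-amplitude reflected channels with independent uniform phases qualify almost surely. We call the direct path *strong* if $a>0$, and we put
$$m=a+\int\max_{\varphi\in\Phi_K}\operatorname{Re}(he^{j\varphi})\,d\nu(h)>0.$$

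**Algorithm 1 (gradient sampling [1]).** Each RE keeps a preference vector $H_n^t\in\mathbb R^K$, with $H_n^1=0$. In block $t$, the REs draw their phases independently from $\pi_n^t(\varphi)\propto e^{H_n^t(\varphi)}$, observe $r_t$, and update
$$H_n^{t+1}=H_n^t+s_tu_n^t,\qquad s_t=\gamma_t(r_t-b_t),\qquad u_n^t=e_{\theta_n^t}-\pi_n^t.\tag{1}$$
The baseline is the running average $b_t=\bar r_{t-1}$, with $\bar r_0=0$.

Our $\gamma_t$ is the learning rate of [1] multiplied by the optimal SNR. The entries of $H_n^t$ always sum to zero. The lower bound uses only the following properties of the reward.

**Lemma 1.** Under Assumption 1, $S_{\max}/N\to m$. Moreover, there is a constant $L\ge1$ such that (R1) and (R2) hold for large $N$, and (R3) also holds if $a>0$.

- **(R1)** Changing one phase changes $r$ by at most $L/N$.
- **(R2)** For every $\eta>0$ there are $\psi>0$ and $M$ such that, for large $N$, the set $\{\theta:r(\theta)\ge1-\psi\}$ is covered by $M$ Hamming balls of radius $\eta N$.
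- **(R3)** The mean of $r$ under uniform sampling is at least $1/L$.

*Proof:* We have
$$S_{\max}=\max_{|\zeta|=1}\Big[\operatorname{Re}(\bar\zeta h_0)+\sum_n\max_\varphi\operatorname{Re}(\bar\zeta h_ne^{j\varphi})\Big].$$
The sum divided by $N$ tends to $m-a$. The convergence is uniform in $\zeta$, since these functions are 1-Lipschitz. Hence $S_{\max}/N\to m$. One phase changes $r$ by at most $4/S_{\max}$, and the uniform mean of $r$ is at least $h_0^2/S_{\max}^2$. This gives (R1) and (R3).

For (R2), call $h$ *tied* for $\zeta$ if the two largest of the $K$ values $\operatorname{Re}(\bar\zeta he^{j\varphi})$ differ by at most $\rho$. Choose $\rho>0$ so that this closed set has $\nu$-measure below $\eta/2$. Then choose $\psi$ and $M$ equally spaced directions $\zeta$ with
$$(m+1)\big(1-\sqrt{1-\psi}\cos(\pi/M)\big)\le\rho\eta/2 .$$
For large $N$, at most $\eta N/2$ REs are tied for each of these directions.

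Let $\theta^\zeta$ maximize $\operatorname{Re}(\bar\zeta S)$. If $r(\theta)\ge1-\psi$ and $\zeta$ is the direction nearest to that of $S(\theta)$, then $\operatorname{Re}\bar\zeta(S(\theta^\zeta)-S(\theta))\le\rho\eta N/2$. Every RE contributes a nonnegative amount to this difference, and an untied RE with $\theta_n\ne\theta_n^\zeta$ contributes more than $\rho$. So $\theta$ is within distance $\eta N$ of $\theta^\zeta$. ∎

We also use the bounded-differences inequalities [15]. If a function $f$ of $N$ independent variables changes by at most $L/N$ when one variable changes, then $\operatorname{Var}f\le L^2/N$ and $\mathbb P\{|f-\mathbb Ef|>x\}\le2e^{-2Nx^2/L^2}$.

## III. A Quadratic Lower Bound for Gradient Sampling

### A. Main Result

Call a deterministic positive sequence $\{\gamma_t\}$ *regular* if $\gamma_t$ is nonincreasing and $t\gamma_t$ is nondecreasing. This includes $\gamma_t=\gamma(t+t_0)^{-\beta}$ for all $t_0\ge0$ and $0\le\beta\le1$. The sequence may depend on $N$, the horizon, and the channel.

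**Theorem 1.** Let the rewards $r:\Phi_K^N\to[0,1]$ have maximum 1 and satisfy (R1) and (R2). Fix $\lambda,\delta\in(0,1)$ and $p\ge1$. There is $c>0$ such that the following holds for all large $N$. Run Algorithm 1 with regular learning rates for $T\le N^p$ blocks, and assume that (R3) holds or $\gamma_1\le1$. If any one of the conditions

$$\text{(a) }T\le N^{2-\lambda},\qquad\text{(b) }\gamma_T\ge N^{\lambda-1},\qquad\text{(c) }T\gamma_T\le N^{1-\lambda}$$

holds, then
$$\mathbb P\{\bar r_T\le1-c\}\ge1-\delta .$$

Case (a) is the quadratic barrier. Case (b) shows that a rate polynomially above $1/N$ leaves a constant gap on every polynomial horizon.

The mechanism is as follows. In one block, a preference has a drift of order at most $\gamma/N$, and a noise variance of order $\gamma^2$ times the squared lag of the baseline. A running average cannot rise without lagging. So the noise dominates unless $\gamma$ is about $1/N$ or smaller, and then the drift needs $N^2$ blocks to act.

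*Remark 1:* The fraction of coordinates on which $\theta$ agrees with a hidden configuration satisfies (R1)–(R3). The barrier is therefore present even without local optima.

*Remark 2:* For $a>0$, Theorem 1 also bounds the regret $G_t$ defined in [1]. In our normalization,
$$G_t=\frac{2h_0}{S_{\max}^2}\Big(\max_\theta\operatorname{Re}S(\theta)-\operatorname{Re}S(\theta^t)\Big)\ge\frac{2a}{m}(1-\sqrt{r_t})-o(1)\ge\frac am(1-r_t)-o(1).$$
Thus the cumulative regret is linear in $T$ in all three cases.

### B. Estimates for the Preferences

Put $\alpha=\lambda/5$. Each of (a)–(c) implies that, for every $t\le T$,
$$t\gamma_t\le N^{1-\alpha}\quad\text{or}\quad\gamma_t\ge N^{4\alpha-1}.\tag{2}$$

We first dispose of the case $\gamma_1>2L(p+2)\log N$. Here (R3) holds, so $r_1\ge1/(2L)$ whp. After block 1, each sampled phase then leads the others by at least $(p+2)\log N$. While $\theta^1$ is repeated, the reward equals the baseline and nothing is updated. The probability of any deviation is at most $TNK\cdot N^{-p-2}=o(1)$, so $\bar r_T=r_1$ whp. By (R2) with $\eta=1/4$, the uniform configuration $\theta^1$ has $r_1<1-\psi$ whp. This proves Theorem 1 in this case.

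From now on, $|s_t|\le\gamma_t\le\gamma_1\le C\log N$. Let $\mathbb E_t$ denote expectation given the first $t-1$ blocks, and call a quantity *predictable* at $t$ if those blocks determine it. Table I lists the predictable quantities that we use.

**Table I: Main variables**

| Symbol | Meaning |
|---|---|
| $R_t=\mathbb E_tr_t$ | expected reward |
| $d_t=\gamma_t/N$ | scale of the drift |
| $q_t=\mathbb E_ts_t^2$ | scale of the noise variance |
| $v_n^t=\mathbb E_t\Vert u_n^t\Vert^2=1-\Vert\pi_n^t\Vert^2$ | remaining randomness of RE $n$ |
| $\Delta_n^t$ | *lead*: largest minus second largest entry of $H_n^t$ |
| $w_t(\theta^\star)=\langle1-\pi_n^t(\theta_n^\star)\rangle$ | expected fraction of disagreements with $\theta^\star$ |

Since $1-\max\pi\le v\le2(1-\max\pi)$, we have
$$K^{-1}e^{-\Delta_n^t}\le v_n^t\le2Ke^{-\Delta_n^t}.\tag{3}$$
Regularity gives
$$\sum_{t\le T'}d_t\le(1+\log T')\,T'\gamma_{T'}/N.\tag{4}$$
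With $\varepsilon_N=N^{-1/2}\log N$, we also have $|r_t-R_t|\le\varepsilon_N$ for all $t\le T$, whp.

**Lemma 2.** For all $n,t,\varphi$,
$$\big|\mathbb E_t[s_tu_n^t(\varphi)]\big|\le Ld_t\,\pi_n^t(\varphi)(1-\pi_n^t(\varphi)),\qquad\big\|\mathbb E_t[s_tu_n^t]\big\|\le Ld_tv_n^t,\tag{5}$$
$$q_t/2-L^2d_t^2\le\mathbb E_t[s_t^2\mid\theta_n^t=\varphi]\le2q_t+2L^2d_t^2.\tag{6}$$

*Proof:* The phases are independent, and overwriting $\theta_n^t$ changes $s_t$ by at most $Ld_t$. The first expectation in (5) equals $\pi_n^t(\varphi)(1-\pi_n^t(\varphi))$ times the difference between the conditional means of $s_t$ given $\theta_n^t=\varphi$ and given $\theta_n^t\ne\varphi$. This gives the first bound, and summing over $\varphi$ gives the second. For (6), overwrite $\theta_n^t$ by $\varphi$ and use $(x+y)^2\le2x^2+2y^2$ in both directions. ∎

**Lemma 3.** Let $\Psi(H)=\sum_\varphi e^{-H(\varphi)}$. Then $\|H_n^t\|\le C\log\Psi(H_n^t)$. Let $\tau\le T+1$ be a stopping time, meaning that $\{\tau\le t\}$ is predictable at $t$, and suppose that $\sum_{t<\tau}(q_t+d_t)\le W$ for a constant $W\ge1$. Then both $Y_t=\Psi(H_n^t)$ and $Y_t=\langle\Psi(H_n^t)\rangle$ satisfy
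$$\mathbb EY_\tau\le Ce^{\gamma_1}W,\qquad\mathbb P\Big\{\max_{t\le\tau}Y_t\ge x\Big\}\le Ce^{\gamma_1}W/x.\tag{7}$$

*Proof:* The entries of $H_n^t$ are at least $-\log\Psi$ and sum to zero, which gives the norm bound. The largest entry is nonnegative, so $\pi_n^t(\varphi)e^{-H_n^t(\varphi)}\le1$. Combine this with Lemma 2 and the inequality $e^{-x}\le1-x+e^{\gamma_1}x^2$ for $|x|\le\gamma_1$. We obtain
$$\mathbb E_t\Psi(H_n^{t+1})\le\Psi(H_n^t)+Ce^{\gamma_1}(q_t+d_t).$$
Now apply optional stopping at $\tau$, and at the minimum of $\tau$ and the first time that $Y_t\ge x$. ∎

Take $\tau=T+1$ and $W=\Lambda N^p$ in (7). For a large constant $C_1$, whp $\|H_n^t\|\le C_1\log N$ for all $n$ and $t\le T+1$. A logarithmic bound of this kind is also used in [10].

We *halt* the updates, by setting $s_t=0$, from the first time this bound fails. Whp this does not change the run. Lemmas 2 and 3 remain valid, and now $\|H_n^t\|\le C\log N$ always. Expanding the square and using Lemma 2 gives
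$$\mathbb E_t\|H_n^{t+1}\|^2-\|H_n^t\|^2\ge(q_t/2-\Lambda d_t)\,v_n^t.\tag{8}$$

**Lemma 4.** Let $f_n^t\in\mathbb R^K$ be predictable with $\|f_n^t\|\le1$, and put $V_t=\langle v_n^t\mathbb 1\{f_n^t\ne0\}\rangle$. Whp, for every interval $I\subseteq[1,T]$ and every $n$,
$$\Big|\sum_{t\in I}s_t\langle f_n^t\cdot u_n^t\rangle\Big|\le N^{-1/4}\Big(1+\sum_{t\in I}q_tV_t\Big)+C\sum_{t\in I}d_tV_t,\tag{9}$$
$$\sum_{t\in I}q_tv_n^t\le\Lambda\Big(1+\sum_{t\in I}d_tv_n^t\Big).\tag{10}$$

*Proof:* Let $X_t$ be determined by the first $t$ blocks, with $|\xi X_t|\le1$ for some $\xi>0$. Then $\mathbb E_te^{\xi X_t}\le\exp(\xi\mathbb E_tX_t+\xi^2\mathbb E_tX_t^2)$. By Markov's inequality, except with probability $T^2e^{-\log^2N}$, all intervals satisfy
$$\sum_IX_t\le\sum_I(\mathbb E_tX_t+\xi\mathbb E_tX_t^2)+\xi^{-1}\log^2N.\tag{11}$$

For (9), put $Y_t=\langle f_n^t\cdot u_n^t\rangle$, so that $\mathbb E_tY_t^2\le V_t/N$. The event $\mathcal E_t=\{|Y_t|\le\varepsilon_N,\ |r_t-R_t|\le\varepsilon_N\}$ fails with conditional probability at most $4e^{-c\log^2N}$. On this event, $s_t^2\le2q_t+2\gamma_t^2\varepsilon_N^2$. Hence $X_t=\pm s_tY_t\mathbb 1_{\mathcal E_t}$ satisfies $|X_t|\le\Lambda N^{-1/2}$ and
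$$\mathbb E_tX_t\le Ld_tV_t+\Lambda e^{-c\log^2N},\qquad\mathbb E_tX_t^2\le2(q_t/N+d_t^2\log^2N)V_t .$$
Apply (11) with $\xi=N^{1/3}$.

For (10), take $X_t=\|H_n^t\|^2-\|H_n^{t+1}\|^2$. We have $|X_t|\le\Lambda$ and $\sum_IX_t\ge-\Lambda$. Also $X_t^2\le\Lambda s_t^2\|u_n^t\|^2$, so $\mathbb E_tX_t^2\le\Lambda(q_t+d_t)v_n^t$ by (6). Apply (8) and (11) with $\xi=1/(4\Lambda)$, and take a union bound over $n$. ∎

The next lemma is the main tool. For a phase $\varphi$ and a level $\ell\ge0$, define
$$F_{\varphi,\ell}(H)=\prod_{\varphi'\ne\varphi}\big(H(\varphi)-H(\varphi')-\ell\big)_+^2 .$$
This function vanishes unless $\varphi$ leads by more than $\ell$, so it feels very little drift. It is not convex for $K\ge3$, but it is convex along every direction in which the algorithm can move from a point where it is positive.

**Lemma 5.** Let $\pi$ be the softmax of $H$, let $u=e_\chi-\pi$ for a phase $\chi$, and let $F=F_{\varphi,\ell}$. For all real $s$,
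$$F(H+su)\ge F(H)+s\nabla F(H)\cdot u+c\min(s^2,1)\,\mathbb 1\{\chi\ne\varphi,\ \varphi\text{ leads by at least }\ell+1\}.$$

*Proof:* If $F(H)=0$, then $\nabla F(H)=0$ and the claim is trivial. Otherwise $\varphi$ is the leading phase. The difference $H(\varphi)-H(\varphi')$ changes with $s$ at the rate
$$u(\varphi)-u(\varphi')=\begin{cases}1-\pi(\varphi)+\pi(\varphi')\ge0,&\chi=\varphi,\\-\mathbb 1\{\varphi'=\chi\}-\pi(\varphi)+\pi(\varphi')\in[-2,0],&\chi\ne\varphi.\end{cases}$$
In either case, the factors of $F(H+su)$ are nonnegative convex functions of $s$, all monotone in the same direction. Their product is therefore convex.

Suppose now that the indicator equals 1 and $|s|\le1/4$. Every factor is at least $1/4$, and the factor $\varphi'=\chi$ has second derivative at least 2. All terms in the second derivative of the product are nonnegative, so this derivative is at least $2\cdot4^{2-K}$. By convexity, the excess over the tangent line is at least $4^{2-K}\min(s^2,1/16)$ for all $s$. ∎

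**Lemma 6.** Let $T'\le T$, $B=\sum_{t\le T'}d_t$, and $0\le\ell\le C\log N$. For each $n$,
$$\mathbb E\sum_{t\le T'}q_tv_n^t\,\mathbb 1\{\Delta_n^t\ge\ell\}\le\Lambda(1+Be^{-\ell}),\tag{12}$$
$$\mathbb E\sum_{t\le T'}q_t\,\mathbb 1\{\Delta_n^t<\ell\}\le\Lambda(e^\ell+B).\tag{13}$$

*Proof:* For $\ell<1$, (12) follows by summing (8). For $\ell\ge1$, apply Lemma 5 to each term of $F=\sum_\varphi F_{\varphi,\ell-1}$. Both $F$ and $\|\nabla F\|$ are at most $\Lambda$ along the run, and $\nabla F$ vanishes unless $\Delta_n^t>\ell-1$. Moreover, $\min(s_t^2,1)\ge s_t^2/\Lambda$, and a nonleading phase is drawn with probability at least $v_n^t/2$. By (3), (5), and (6),
$$\mathbb E_tF(H_n^{t+1})-F(H_n^t)\ge\Lambda^{-1}q_tv_n^t\mathbb 1\{\Delta_n^t\ge\ell\}-\Lambda d_te^{-\ell}.$$
Summing over $t$ proves (12). By (3),
$$\mathbb 1\{\Delta_n^t<\ell\}\le\sum_{i=0}^{\lfloor\ell\rfloor}Ke^{i+1}v_n^t\mathbb 1\{\Delta_n^t\ge i\},$$
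so (13) follows from (12). ∎

### C. The Early Blocks

Let $T_0$ be the last $t\le T$ with $t\gamma_t\le N^{1-\alpha}$. It exists because $\gamma_1\le C\log N$. Up to $T_0$ the total drift is negligible, and we show that noise alone cannot find a prescribed configuration.

**Proposition 1.** There are $c_0>0$ and an event $\mathcal A$ of probability at least $1-\delta/2$ with the following property. For any fixed $\theta^\star$, whp on $\mathcal A$, we have $w_t(\theta^\star)\ge c_0$ for all $t\le T_0$.

*Proof:* By (4), $\sum_{t\le T_0}d_t\le\Lambda N^{-\alpha}$. By (10), the right side of (9) is then $o(1)$ for all $I\subseteq[1,T_0]$. Put $D_t=\langle\|H_n^t\|\rangle$. Apply (9) with $f_n^t=e_{\theta_n^\star}$, and again with the subgradient $f_n^t=H_n^t/\|H_n^t\|$ of the norm (zero at the origin). Whp,
$$\langle H_n^t(\theta_n^\star)\rangle=o(1),\qquad D_t\ge D_i-o(1)\qquad(i\le t\le T_0).\tag{14}$$

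We next prove that
$$\langle\|H_n^t\|^2\rangle\le C(1+D_t)^2\qquad(t\le T_0).\tag{15}$$
For $k\ge0$, let $z_k=2^kC_0(1+\gamma_1)$, where $C_0\ge1$. Let $\tau_k$ be the first $t$ with $\sum_{i<t}q_i\ge e^{z_k}$, capped at $T_0$. Lemma 3 applies to $\tau_k$ with $W=3e^{z_k}$.

The function $\log^2(ex)$ is concave for $x\ge1$, so $\langle\|H_n^t\|^2\rangle\le C\log^2(e\langle\Psi(H_n^t)\rangle)$. By (7) and Jensen's inequality, $\mathbb E\langle\|H_n^{\tau_k}\|^2\rangle\le Cz_k^2$. Then (8) gives $\mathbb E\sum_{t<\tau_k}q_t\langle v_n^t\rangle\le Cz_k^2$. Use (7) with $x=e^{3z_k}$ and Markov's inequality. Except with probability $Cz_k^2e^{-z_k/2}$,
$$\max_{t\le\tau_k}\langle\|H_n^t\|^2\rangle\le Cz_k^2,\qquad\sum_{t<\tau_k}q_t\langle v_n^t\rangle\le e^{z_k/2}.\tag{16}$$
These constants do not depend on $C_0$. Let $\mathcal A$ be the event that (16) holds for all $k$, and choose $C_0$ so large that $\mathbb P(\mathcal A)\ge1-\delta/2$.

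Fix $2\le t\le T_0$, and take the least $k$ with $\sum_{i<t}q_i<e^{z_k}$. Then $t\le\tau_k$, so (15) follows if $z_k\le C(1+D_t)$. There are two cases.

- If $k\ge1$, then (16) at level $k-1$ gives a block $i<t$ with $\langle v_n^i\rangle\le e^{-z_k/4}$. By (3) and Jensen's inequality, $2D_i\ge\langle\Delta_n^i\rangle\ge z_k/4-\log K$. Now use (14).
- If $k=0$, then either $\gamma_1\le1$ and $z_0\le2C_0$, or (R3) gives $D_2\ge c\gamma_1$ whp. In the latter case, use (14) again.

This proves (15). If $D_t\le1$, half of the REs have $\|H_n^t\|\le2$, and so $w_t(\theta^\star)\ge c$. Suppose instead that $D_t>1$, and let $y$ be the fraction of REs for which $\theta_n^\star$ is not a leading phase. The other REs have $H_n^t(\theta_n^\star)\ge K^{-3/2}\|H_n^t\|$, because their preferences sum to zero. By (14), (15), and the Cauchy–Schwarz inequality,
$$o(1)\ge K^{-3/2}D_t-2\sqrt{y\langle\|H_n^t\|^2\rangle}\ge(K^{-3/2}-C\sqrt y)D_t .$$
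Hence $w_t(\theta^\star)\ge y/2\ge c$. ∎

### D. A Rising Average Locks Wrong Phases

After $T_0$ the drift matters. We show that, over a polynomially long epoch, the running average cannot rise appreciably before a constant fraction of the REs become locked on wrong phases.

**Proposition 2.** Fix $\eta\in(0,1/4]$ and deterministic integers $T_0\le T'<T''\le\min(T,N^\alpha T')$. There are a random block $\tau\in(T',T'']\cup\{\infty\}$ and a constant $c_1>0$, independent of $\eta$, with the following property. For any fixed $\theta^\star$ with $r(\theta^\star)\ge1-\eta$, whp on the event $\{\bar r_t\le1-4\eta\text{ for all }t\le T'\}$:

1. $\bar r_t\le1-3\eta$ for all $t\le T''$ with $t<\tau$;
2. $w_t(\theta^\star)\ge c_1\eta$ for all $\tau\le t\le T''$.

*Proof:* Put $\gamma=\gamma_{T''}$ and $A=T''\gamma/N$. Since $T''>T_0$, we have $A>N^{-\alpha}$, and (2) gives $\gamma\ge N^{4\alpha-1}$. By (4), $B=\sum_{t\le T''}d_t\le\Lambda A$. Set
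$$\kappa=(\log N)^{-2},\qquad\ell_1=\log(AN^\alpha)>0,\qquad\ell_2=\ell_1+\alpha\log N .$$
Call block $t$ *lagging* if $t\ge2$ and $R_t-\bar r_{t-1}\ge\kappa$. Call it *locked* if at most $\kappa N$ REs have $\Delta_n^t<\ell_2$. Both properties are predictable. Let $\tau$ be the first block in $(T',T'']$ that is lagging and locked.

We work on the event that the run is not halted. A lagging block $t\le T''$ then has
$$q_t\ge\gamma_t^2\kappa^2,\qquad\text{and hence}\qquad d_t\le\Lambda N^{-4\alpha}q_t.\tag{17}$$

*Step 1: The average does not rise before $\tau$.* Each lagging block that is not locked contributes at least $\gamma^2\kappa^3$ to $\sum_{t\le T''}q_t\langle\mathbb 1\{\Delta_n^t<\ell_2\}\rangle$. By (13), the expected number of such blocks before halting is at most
$$\frac{\Lambda AN^{2\alpha}}{\gamma^2}=\frac{\Lambda T''N^{2\alpha}}{\gamma N}\le\Lambda N^{-\alpha}T'.$$
So whp there are at most $N^{-\alpha/2}T'$ of them. For $T'<t\le T''$ with $t<\tau$, it follows that
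$$\bar r_t-\bar r_{T'}=\sum_{i=T'+1}^t\frac{r_i-\bar r_{i-1}}{i}\le(\kappa+\varepsilon_N)\,\alpha\log N+N^{-\alpha/2}=o(1).$$
This proves the first claim. Assume from now on that $\tau\le T''$.

*Step 2: Many REs are locked on wrong phases at $\tau$.* Let $\sigma$ be the last nonlagging block before $\tau$, and put $w=\eta/L$. If $\sigma=1$, then $w_\sigma(\theta^\star)\ge1/2\ge w$. Otherwise $R_\sigma<\bar r_{\sigma-1}+\kappa\le1-2\eta$, while (R1) gives $R_\sigma\ge1-\eta-Lw_\sigma(\theta^\star)$. So again $w_\sigma(\theta^\star)\ge w$.

The set $\mathcal W=\{n:1-\pi_n^\sigma(\theta_n^\star)\ge w/2\}$ therefore has at least $wN/2$ members. For $n\in\mathcal W$, let $\varphi_n$ be the likeliest phase other than $\theta_n^\star$ in block $\sigma$, and put
$$\Gamma_n^t=H_n^t(\theta_n^\star)-H_n^t(\varphi_n).$$
Then $\Gamma_n^\sigma\le\log(2K/w)$.

We apply Lemma 4 with $f_n^t=\mathbb 1_{\mathcal W}(n)(e_{\theta_n^\star}-e_{\varphi_n})/2$. To make these vectors predictable for every $t$, we compute $\mathcal W$ and $\varphi_n$ from the latest nonlagging block at or before $t$. The lemma holds for all intervals at once, so it applies to the random interval $I=[\sigma,\tau-1]$.

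All blocks of $I$ except the first are lagging, and $d_\sigma\le\Lambda/N$. Substituting (17) into (10) gives $\sum_Iq_tv_n^t\le\Lambda$, and then $\sum_Id_tv_n^t=o(1)$. By (9),
$$\langle\mathbb 1_{\mathcal W}\Gamma_n^\tau\rangle\le\log(2K/w)+o(1).\tag{18}$$

Let $\mathcal V$ consist of the REs with $\Delta_n^\tau\ge\ell_2$ whose leading phase is not $\theta_n^\star$, and put $x=|\mathcal V|/N$. Since $\tau$ is locked, $\theta_n^\star$ leads by at least $\alpha\log N$ for all but $(x+\kappa)N$ REs. Also $\Gamma_n^\tau\ge-C\log N$ always. The left side of (18) is thus at least
$$(w/2-x-\kappa)\,\alpha\log N-(x+\kappa)\,C\log N .$$
For large $N$, this forces $x\ge cw$.

*Step 3: Many of them stay wrong until $T''$.* For $n\in\mathcal V$, let $F_n=F_{\varphi,\ell_1}$, where $\varphi$ is the leading phase of RE $n$ at $\tau$. Then
$$\langle\mathbb 1_{\mathcal V}F_n(H_n^\tau)\rangle\ge x(\alpha\log N)^{2K-2}.$$
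Apply Lemma 4 with the predictable vectors $f_n^t=\mathbb 1\{t\ge\tau,\ n\in\mathcal V\}\nabla F_n(H_n^t)/\Lambda$. They vanish unless $\Delta_n^t>\ell_1$. By (3), and by (12) with Markov's inequality, whp
$$\sum_{t\le T''}d_tV_t\le2KBe^{-\ell_1}\le\Lambda N^{-\alpha},\qquad\sum_{t\le T''}q_tV_t\le N^{1/8}.$$
The right side of (9) is therefore polynomially small. Summing the inequality of Lemma 5 gives
$$\langle\mathbb 1_{\mathcal V}F_n(H_n^t)\rangle\ge x(\alpha\log N)^{2K-2}-o(1)\qquad(\tau\le t\le T'').$$
Since $F_n\le(C\log N)^{2K-2}$, at least $cxN$ members of $\mathcal V$ have $F_n(H_n^t)>0$ in each such block. For each of them the leading phase is not $\theta_n^\star$, so $\pi_n^t(\theta_n^\star)\le1/2$. This proves the second claim. ∎

### E. Proof of Theorem 1

We first convert disagreement into loss of reward. Given $\eta,\rho>0$, apply (R2) with radius $\rho N/4$ and decrease $\psi$ so that $\psi\le\eta$. From each ball that meets $\{r\ge1-\psi\}$, pick one configuration in that set and call it a *target*. Every configuration with $r\ge1-\psi$ is within distance $\rho N/2$ of one of at most $M$ targets.

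Suppose that $w_t(\theta^\star)\ge\rho$ for every target. By concentration of the Hamming distance, $\theta^t$ is then farther than $\rho N/2$ from all targets with conditional probability $1-o(1)$. So $R_t\le1-\psi/2$. On the event that $|r_t-R_t|\le\varepsilon_N$ for all $t\le T$, we conclude that
$$w_t(\theta^\star)\ge\rho\text{ for every target}\quad\Longrightarrow\quad r_t\le1-\psi/3.\tag{19}$$

Apply Proposition 1 to the targets for $\eta=1$ and $\rho=c_0$. With probability at least $1-\delta/2-o(1)$, we get $\bar r_t\le1-4\eta_0$ for all $t\le T_0$, where $\eta_0=\psi/12$.

Now set $T_{k+1}=\min(T,\lfloor N^\alpha\rfloor T_k)$. Suppose that $T_k<T$ and $\bar r_t\le1-4\eta_k$ for all $t\le T_k$. Apply Proposition 2 on $(T_k,T_{k+1}]$ to the targets for $\eta=\eta_k$ and $\rho=c_1\eta_k$. Before $\tau$, the average is at most $1-3\eta_k\le1-\psi/3$. From $\tau$ on, every new reward is at most $1-\psi/3$, by (19). Hence $\bar r_t\le1-4\eta_{k+1}$ for all $t\le T_{k+1}$, where $\eta_{k+1}=\psi/12$.

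There are at most $p/\alpha+2$ epochs, and each adds $o(1)$ to the failure probability. The numbers $\eta_k$ do not depend on $N$ or on the learning rates. The theorem follows. ∎

*Remark 3:* The convention $\bar r_0=0$ was used only to handle $\gamma_1>1$. For $\gamma_1\le1$, the proof applies to any initial baseline in $[0,1]$.

## IV. Matching Upper Bound and a Faster Baseline

The proof above suggests using the previous reading as the baseline:
$$b_t=r_{t-1},\qquad r_0=0.\tag{20}$$
This device is known as residual feedback in zeroth-order optimization [14]. It requires no extra measurements.

**Theorem 2.** Let Assumption 1 hold with $a>0$, and fix $\epsilon\in(0,1)$. There are constants $U,c,C>0$ such that, for large $N$, each of the following achieves $\mathbb E\bar r_T\ge1-\epsilon$:

1. Algorithm 1 with a constant rate $\gamma\le c/N$ and $T=\lceil UN/\gamma\rceil$;
2. Algorithm 1 with baseline (20), a constant rate $\gamma\le c$, and $T=\lceil UN/\gamma\rceil$;
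3. CSM with $T\ge CN$ blocks, of which the first $\lfloor\epsilon T/2\rfloor$ are used for exploration.

In particular, $O(N^2)$ blocks suffice in the first case and $O(N)$ blocks suffice in the other two.

*Proof:* Let $\mu(H)=\sum_\varphi\pi(\varphi)e^{j\varphi}$, where $\pi$ is the softmax of $H$. Its first two derivatives are bounded. With $z_t=h_0/N+\langle h_n\mu(H_n^t)\rangle$, we have
$$R_t=S_{\max}^{-2}\Big(N^2|z_t|^2+\sum_n|h_n|^2(1-|\mu(H_n^t)|^2)\Big).$$
For any predictable baseline, the mean update is $\gamma$ times the gradient of the expected reward [1], [4]. Hence
$$\mathbb E_t[s_tu_n^t]=\frac\gamma N\Big(\frac2{m^2}\operatorname{Re}\big(\bar z_th_n\nabla\mu(H_n^t)\big)+o(1)\Big).\tag{21}$$

*The limiting flow.* For $|h|\le1$, let $J_h(y)$ solve $J'=\operatorname{Re}(h\nabla\mu(J))$ with $J(0)=0$. We follow the argument of [7]. Let $\varphi^\star$ maximize $\operatorname{Re}(he^{j\varphi})$, and put $g=\operatorname{Re}(he^{j\varphi^\star})-\operatorname{Re}(h\mu(J))\ge0$. Then
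$$(J(\varphi^\star)-J(\varphi))'\ge(\pi(\varphi^\star)-\pi(\varphi))\,g.$$
The right side is a bounded nonnegative multiple of $J(\varphi^\star)-J(\varphi)$, so this difference stays nonnegative. Thus $\pi(\varphi^\star)\ge1/K$ and $g'=-\|J'\|^2\le-g^2/K^2$, which gives $g(y)\le K^2/y$.

The function $Z(y)=a+\int h\mu(J_h(y))\,d\nu(h)$ is real, because $\nu$ is invariant under conjugation. By the bounds on $g$, it satisfies $Z(y)\ge\max(a,m-K^2/y)$. Let $y(x)$ solve $y'=2Z(y)/m^2$ with $y(0)=0$. Since $a>0$, we have $y(x)\to\infty$. We can therefore fix $U\ge1$ with
$$\frac1U\int_0^U\frac{Z(y(x))^2}{m^2}\,dx\ge1-\frac\epsilon2 .$$

*Tracking the flow.* Put $y_t=y((t-1)\gamma/N)$ and $E_t=\mathbb E\langle\|H_n^t-J_{h_n}(y_t)\|\rangle$. Weak convergence and equicontinuity give $h_0/N+\langle h_n\mu(J_{h_n}(y_t))\rangle=Z(y_t)+o(1)$, uniformly for $t\le T$. So $\mathbb E|z_t-Z(y_t)|\le CE_t+o(1)$.

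Let $Q=\sum_{t\le T}\mathbb Es_t^2$. The martingale part of each $H_n^t$ has mean squared norm at most $2Q$. Comparing (21) with the differential equation gives
$$E_t\le\sqrt{2Q}+\frac{C\gamma}N\sum_{i<t}E_i+o(1).$$
By Gronwall's inequality, $E_t\le e^{CU}\sqrt{2Q}+o(1)$. Since $\mathbb Er_t\ge Z(y_t)^2/m^2-CE_t-o(1)$, we obtain
$$\mathbb E\bar r_T\ge1-\epsilon/2-Ce^{CU}\sqrt Q-o(1).\tag{22}$$

*The two baselines.* For the running average, $Q\le\gamma^2T\le2U\gamma N$. The first claim follows from (22) when $c$ is small.

For baseline (20), write
$$r_t-r_{t-1}=(r_t-R_t)+(R_t-R_{t-1})+(R_{t-1}-r_{t-1}).$$
The outer terms have mean square at most $L^2/N$. The gradient of the expected reward in each $H_n$ has norm at most $L/N$, so $|R_t-R_{t-1}|\le C|s_{t-1}|$. Therefore
$$\mathbb Es_1^2\le\gamma^2,\qquad\mathbb Es_t^2\le C\gamma^2(1/N+\mathbb Es_{t-1}^2).$$
For small $\gamma$, summing gives $Q\le C\gamma^2(1+T/N)\le CU\gamma$. The second claim follows from (22).

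*CSM.* Let $T_e=\lfloor\epsilon T/2\rfloor\ge N$. A given RE draws every phase at least $T_e/(2K)$ times, except with probability $Ke^{-cT_e}$. Condition on its draws and use the variance bound $L^2/N$. The largest error among its $K$ sample means then has expectation at most $C/\sqrt{NT_e}$.

The true conditional mean equals $2h_0\operatorname{Re}(h_ne^{j\varphi})/S_{\max}^2$ plus a term independent of $\varphi$, and $2h_0/S_{\max}^2\ge c/N$. So the selected phase loses at most $C\sqrt{N/T_e}$ in $\operatorname{Re}(h_ne^{j\varphi})$, in expectation. Summing over the REs and using Jensen's inequality, the selected configuration has expected reward at least $1-C\sqrt{N/T_e}-o(1)$. This exceeds $1-\epsilon/2$ when $T/N$ is large enough, which proves the third claim. ∎

*Remark 4:* Take a strong direct path and the constant rate $\gamma=N^{-\beta}$. For $\beta>1$, Theorems 1 and 2 show that the convergence time of Algorithm 1 has exponent exactly $1+\beta$. For $0<\beta<1$, its average SNR does not approach the optimum on any polynomial horizon. At those same rates, baseline (20) reaches any fixed accuracy in $O(N^{1+\beta})$ blocks.

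## V. Conclusion

With a strong direct path, the number of blocks that gradient sampling needs to approach the optimal SNR has exponent exactly 2 in $N$, while linearly many blocks suffice for uniform sampling. The loss comes from the running-average baseline, and using the previous reading removes it.

These results are asymptotic, and the gap $c$ in Theorem 1 is small and depends on $\lambda$ and $p$. They do not contradict the gains measured in [1] at moderate $N$. We have not treated irregular or feedback-dependent learning rates. Without a strong direct path, we prove only the lower bound, and only for $\gamma_1\le1$. It remains open whether the gap in case (b) can be made independent of $p$.
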